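# Kalman Filtering under Attack Uncertainty: When Gaussian Jamming Has the Stability Threshold of Packet Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study state estimation for a detectable, possibly unstable, linear Gaussian system whose sensors are jammed at random times. The estimator knows neither the times nor the law of the jamming noise. This noise may be any stationary Gaussian process plus independent Gaussian noise of arbitrary time-varying variance, with no bound on power. The attack times may be dependent, provided their conditional probabilities stay away from 0 and 1. We construct one estimator whose worst-case error has the same critical moment as a Kalman filter that is told the attack times and discards the jammed samples. This holds if the plant has no eigenvalue on the unit circle, or the jamming is white, or the conditional attack probabilities are uniformly less than 1/2. It can fail otherwise. In the first two cases, with i.i.d. attack times, the critical attack probability therefore equals the critical packet loss probability, even when the latter exceeds 1/2. Under the same conditions, if the critical moment exceeds two, coming within ε of the Kalman MSE in normal operation costs a worst-case MSE of (2Γ + o(1)) log(1/ε) under attack. The constant Γ is given by a variational formula, and a detect-and-estimate rule attains it.**

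## I. Introduction

Javidi, Kaspi, and Tyagi [10] asked how to estimate a Gaussian variable when an adversary may or may not have added Gaussian noise of unknown variance to the observation. They described the estimator that best balances the mean squared error (MSE) in normal operation against the worst-case MSE under attack, and they left open the performance of rules that first detect and then estimate. Their one-sample problem was intended as a first step toward control under attack. We take up their attack model for a dynamical system, where the first question is whether the error can be kept bounded at all.

If the attack times are revealed and the noise power is unlimited, a jammed sample is a lost packet. The resulting problem is Kalman filtering with intermittent observations. Its error is bounded below a critical loss probability and unbounded above it [17], and this threshold has been computed in increasing generality [13], [15], [11].

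When the attack times are hidden, the estimator must decide which samples to trust. After a burst of attacks on an unstable plant its uncertainty is exponentially large, so jammed samples look plausible. They may also outnumber the clean samples, and correlated noise can make them agree with each other.

We show that hiding the attack times nevertheless does not move the threshold (Theorem 4). The jamming may have any stationary spectrum and any mean, and it may be superposed on white noise with any variance profile. We require that the conditional attack probabilities stay away from 0 and 1. If the plant has an eigenvalue on the unit circle, we also require that the jamming be white or that these probabilities be uniformly less than 1/2. The estimator depends only on the system matrices.

For example, the plant $x_{t+1}=1.1x_t+w_t$ can be tracked with bounded MSE when each sample is jammed independently with probability $0.8$, uniformly over the power and spectrum of the jammer. Below the threshold, we also find the leading term of the tradeoff posed in [10] as the normal cost approaches its minimum, and we show that separating detection from estimation is optimal to this order (Theorem 9).

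Earlier work on hidden corruptions covers other regimes. In [14], [19], and [16] the law of the bad samples is known, and [16] treats a vanishing contamination rate. Chen, Koehler, Moitra, and Yau [5] allow arbitrary corruptions at random times, but assume a corruption rate below 1/2 and bounded powers of the state matrix. Secure estimation in the sense of [7], [12] relies on sensors that are never attacked. The tradeoff between the stealth of an attack and the damage it does to a Kalman filter is studied in [2]; here we optimize over all estimators. To our knowledge, the equality of the jamming and loss thresholds is new.

Section II proves the main tool, which says that a jamming sequence is very unlikely to imitate an exponential mode. Section III constructs the estimator and proves the threshold theorem. Section IV treats the cost tradeoff. Section V gives examples in which the conclusion fails once the restrictions on the attack are removed.

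Throughout, $|\cdot|$ is the Euclidean norm or the size of a set, $\|\cdot\|$ is the operator norm, and $\Phi$ is the standard normal distribution function. The letter $c$ denotes a finite positive constant that may change from line to line. It never depends on the horizon $T$, the scale $k$, or the attack.

## II. An anti-concentration theorem

**Definition 1.** A sequence of random vectors $(X_t)_{t\in\mathbb Z}$ is a *jamming sequence* if $X_t=U_t+V_t$, where $U$ is a stationary Gaussian process with any mean and spectrum, and the $V_t$ are zero-mean Gaussian vectors with arbitrary covariances, independent of each other and of $U$. Degenerate laws are allowed. The sequence is *white* if $U=0$.

A stationary Gaussian sequence that is hard to predict is unlikely to hit many prescribed values. One that is easy to predict is almost annihilated by its prediction filter, and this filter cannot annihilate an exponential mode. We now make this dichotomy quantitative.

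### A. Prediction filters

The first lemma is the classical minimum-phase property of linear prediction.

**Lemma 1.** *Let $U$ be a scalar stationary Gaussian sequence and let $\sigma^2=\operatorname{Var}(U_0\mid U_1,\dots,U_M)$. There is a real polynomial*

$$\varphi(\omega)=\sum_{i=0}^{M+1}\varphi_i\omega^i=\prod_{i=0}^{M}(1-\alpha_i\omega),\qquad |\alpha_i|\le1, \tag{1}$$

*such that $\sum_i\varphi_iU_{l+i}$ has mean zero and standard deviation at most $2\sigma$ for every $l$.*

*Proof:* Let $\psi(\omega)=\prod_{i=1}^M(1-\alpha_i\omega)$ be an optimal prediction error polynomial. Then $\sigma^2$ is the integral of $|\psi|^2$ over the unit circle against the spectral measure. Replacing a number $\alpha_i$ with $|\alpha_i|>1$ by $1/\bar\alpha_i$ divides $|\psi|$ on the circle by $|\alpha_i|$. Making all such replacements keeps $\psi$ real and does not increase the variance. Now take $\varphi(\omega)=(1-\omega)\psi(\omega)$. ■

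**Lemma 2.** *Let $F$ be an invertible real $n\times n$ matrix with spectral radius less than one. There is an integer $d\ge1$ with the following property. If $g\ge1$ and $s\ge0$ are multiples of $d$ and $\varphi$ is a real polynomial of the form (1), then*

$$F^s=\sum_{l=0}^{n-1}\beta_l\,F^{lg}\varphi(F^g),\qquad |\beta_l|\le c\,\|F^s\|,$$

*where $c$ depends only on $F$, $g$, and $M$.*

*Proof:* Let $d$ be a common multiple of the orders of all roots of unity that are ratios of eigenvalues of $F$. Then $\zeta\mapsto\zeta^{g/d}$ is injective on the spectrum of $F^d$ and has nonzero derivative there. Applying its local holomorphic inverse to $F^g$ shows that $F^d$ is a polynomial in $F^g$. Taking real parts, we may assume that this polynomial is real.

Hence $F^s\varphi(F^g)^{-1}$ belongs to the real algebra generated by $F^g$, which is spanned by $I,F^g,\dots,F^{(n-1)g}$. Its norm is at most $c\|F^s\|$, because $\|(I-\alpha F^g)^{-1}\|\le\sum_{l\ge0}\|F^{lg}\|$ for $|\alpha|\le1$. Finally, the linear map $\beta\mapsto\sum_l\beta_lF^{lg}$ onto this algebra has a bounded right inverse. ■

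### B. General result

We use Szemerédi's theorem [18]: for every $\delta>0$ and $K\ge1$ there is a $g_0$ such that any set containing at least $\delta g_0$ out of $g_0$ consecutive integers contains a $K$-term arithmetic progression. Its use to find structure in recurrences is a known device (*cf.* [6]).

**Theorem 3.** *Let $F$ be as in Lemma 2 and let $\delta,L,q,r>0$. There is a constant $c$, depending only on these data, such that for every scalar jamming sequence $X$, every sequence $u_s=\langle z',F^sz\rangle$ with $z,z'\in\mathbb R^n$, and every $k\ge1$,*

$$\mathbb P\Big(\big|\{0\le s\le Lk:\ |u_s|\ge1,\ |X_s-u_s|\le k^q\}\big|\ge\delta k\Big)\le c\,2^{-rk}.$$

*Proof:* We may assume that $k$ is large. Take $d$ from Lemma 2 and $\lambda>0$ with $\|F^s\|\le c2^{-\lambda s}$. Put $\rho=2^{\lambda\delta k/(4d)}$, and fix an integer $M$ with $M\lambda\delta/(4d)>r$.

Call the indices counted in the statement *hits*, and suppose that there are at least $\delta k$ of them. At least $\delta k/d$ hits lie in one residue class modulo $d$. Let $s^*$ be the largest of these. At least $\delta k/(3d)$ hits in this class satisfy

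$$s\le s^*-\delta k/(2d). \tag{2}$$

Take $g_0$ from Szemerédi's theorem for density $\delta/(6dL)$ and length $M(M+n+1)$. Cover the integers in $[0,Lk]$ by at most $2Lk/g_0$ blocks of length $g_0$. In one block these hits have the required density. So there is a progression of $M(M+n+1)$ hits, all congruent to $s^*$ and satisfying (2), whose common difference $g\le g_0$ is a multiple of $d$.

There are at most $ck^2$ choices of such a progression and of an $s^*$ with $|u_{s^*}|\ge1$. Fix one choice. By the definition of $M$, it suffices to show that all terms of the progression are hits with probability at most $(2k^q/\rho)^M$.

If $\operatorname{Var}V_s\ge\rho^2$ at $M$ of the terms, this bound follows by conditioning on $U$. Otherwise there are $M+n+1$ consecutive terms $s_l=s_0+lg$, $0\le l\le M+n$, at which $\operatorname{Var}V_{s_l}<\rho^2$. Let

$$\sigma^2=\operatorname{Var}(U_{s_0}\mid U_{s_1},\dots,U_{s_M}).$$

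Suppose first that $\sigma\ge\rho$. Condition on $V$ and reveal $U_{s_M},\dots,U_{s_0}$ in this order. By stationarity, each has conditional variance at least $\rho^2$, and the bound follows again.

Suppose now that $\sigma<\rho$. Apply Lemma 1 to the sequence $(U_{s_0+lg})_l$, and for $0\le l<n$ set

$$Z_l=\sum_i\varphi_iX_{s_{l+i}},\qquad \tilde u_l=\sum_i\varphi_iu_{s_{l+i}}=\langle z',F^{s_0}F^{lg}\varphi(F^g)z\rangle .$$

Since $\sum_i|\varphi_i|\le2^{M+1}$, each $Z_l$ is a zero-mean Gaussian with standard deviation at most $c\rho$. By (2), $\|F^{s^*-s_0}\|\le c\rho^{-2}$. Lemma 2 with $s=s^*-s_0$ therefore gives

$$1\le|u_{s^*}|=\Big|\sum_l\beta_l\tilde u_l\Big|\le c\rho^{-2}\max_l|\tilde u_l| .$$

If all the terms are hits, then $|Z_l-\tilde u_l|\le ck^q$, so $\max_l|Z_l|\ge\rho^2/c$. This has probability at most $2n\exp(-\rho^2/c)$, which is below the required bound for large $k$. ■

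## III. Filtering under attack uncertainty

### A. Formulation and the stability threshold

A plant with state $x_t\in\mathbb R^n$ is observed by $m$ sensors, each of which may be vector valued:

$$x_{t+1}=Ax_t+w_t,\qquad y_{t,i}=C_ix_t+v_{t,i}+b_{t,i}N_{t,i},\qquad t\ge0. \tag{3}$$

Here $b_{t,i}\in\{0,1\}$ indicates an attack. We drop the index $i$ to denote stacked quantities. We assume the following.

(A1) The vectors $x_0,w_t,v_t$ are independent zero-mean Gaussians with fixed positive definite covariances, and $(A,C)$ is detectable.

(A2) There are $0<p_0\le p_1<1$ such that, given all other entries of $b$, each $b_{t,i}$ equals 1 with probability in $[p_0,p_1]$.

(A3) The variables in (A1), the pattern $b$, and the noise $N$ are mutually independent.

Assumption (A2) covers i.i.d. attack times and Markov chains with positive initial and transition probabilities. It also allows correlation between sensors.

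**Definition 2.** A *Gaussian attack* is a noise $N_{t,i}=\mu_{t,i}X_{t,i}$, where $X$ is a jamming sequence and $\mu_{t,i}\in\{0,1\}$ is any deterministic schedule. The attack is *white* if $X$ is.

Let $\mathcal G$ be the set of Gaussian attacks for which at least one of the following holds:

(B1) $A$ has no eigenvalue of modulus one;

(B2) the attack is white;

(B3) $p_1<1/2$.

An estimator is a sequence $e=(e_T)$ of measurable functions of $y_0,\dots,y_T$. Our benchmark is the Kalman filter that knows $b$ and discards the attacked samples. Its error covariance $P_T(b)$ is the conditional covariance of $x_T$ given the samples up to time $T$ with $b_{t,i}=0$. Its *critical moment* is

$$\kappa=\sup\Big\{r\ge0:\ \sup_T\mathbb E\,\|P_T(b)\|^{r/2}<\infty\Big\}.$$

**Theorem 4.** *Assume (A1)–(A3).*

1) *There is an estimator $e^*$, depending only on $A,C_1,\dots,C_m$, such that for every $0<r<\kappa$,*
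$$\sup_T\ \sup_{N\in\mathcal G}\ \mathbb E\,|x_T-e^*_T|^r<\infty .$$

2) *For $r>\kappa$, this supremum is infinite for every estimator. This remains true if the estimator is told $b$ and the attacks are restricted to i.i.d. $\mathcal N(0,\theta I)$ noise with $\theta>0$.*

For i.i.d. Bernoulli($p$) entries $b_{t,i}$, let $p_c$ be the critical loss probability, that is, the supremum of the $p$ for which $\sup_T\mathbb E\operatorname{tr}P_T(b)<\infty$. For an unstable scalar plant with one sensor, $p_c=A^{-2}$ [17]. General formulas are given in [15], [11].

**Corollary 5.** *Assume (A1) and (A3), and let the $b_{t,i}$ be i.i.d. Bernoulli($p$) with $0<p<1$. If $p<p_c$, the MSE of $e^*$ is bounded uniformly over $T$ and $\mathcal G$. If $p>p_c$, no estimator has this property. The same dichotomy holds for mean square stabilization by output feedback when a control term $Bu_t$, with $(A,B)$ stabilizable, is added to the plant.*

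*Proof:* Let $p<p'<p_c$ and $\gamma=\log p/\log p'>1$. An increasing event $G$ depending on finitely many entries satisfies $\mathbb P_p(G)\le\mathbb P_{p'}(G)^\gamma$ [9, Theorem 2.38]. Applied to $G=\{\|P_T(b)\|>R^2\}$, this gives $\mathbb P_p(G)\le cR^{-2\gamma}$, so $\kappa>2$. For $p>p_c$, use (7) below with $r=2$.

With a control term, the state is the uncontrolled state plus a known function of past inputs, whose effect can be subtracted from the observations. Feeding the resulting estimate back through a stabilizing gain gives a stable system driven by inputs with bounded second moments. Conversely, under any controller the state equals the error of some estimator of the uncontrolled state. ■

The theorem compares thresholds, not the values of the errors. It makes no claim at $r=\kappa$ and none about computational cost. The remainder of this section contains its proof.

### B. The estimator

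Write $\mathbb R^n=E_-\oplus E_0\oplus E_+$ for the invariant subspaces of $A$ belonging to eigenvalues of modulus less than, equal to, and greater than one. Let $\Pi$ be the projection onto $E=E_0\oplus E_+$ along $E_-$, and let $F=(A|_E)^{-1}$. The $E_-$ component of the state has bounded variance and will be estimated by zero. For $s\ge0$ and some $\lambda>0$,

$$\|F^s\|\le c(1+s)^n,\qquad \|F^{-s}|_{E_0}\|\le c(1+s)^n,\qquad \|F^s|_{E_+}\|\le c2^{-\lambda s}. \tag{4}$$

Fix $T$ and put $\xi=\Pi x_T$. We index samples by $j=(s,i)$, where $s\ge0$ is the *age*.

- If $s\le T$, the index is *real*. It refers to sensor $i$ at time $T-s$, and we put $H_j=C_iF^s$.
- If $s>T$, the index is *virtual*. We put $y_j=0$, $b_j=0$, and $H_j=F^T$, the $T$th power of $F$. These indices encode the prior on $x_0$.

An index is *clean* if $b_j=0$. In both cases,

$$y_j=H_j\xi+\eta_j+b_jN_j,\qquad (\mathbb E|\eta_j|^2)^{1/2}\le c(1+s)^{n+1}, \tag{5}$$

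with $\eta_j$ a zero-mean Gaussian. This follows from (4) and the identity

$$F^s\xi=\Pi x_{T-s}+\sum_{l=1}^sF^l\Pi w_{T-s+l-1},\qquad s\le T. \tag{6}$$

Let $\Lambda$ be the integer lattice generated by an orthonormal basis of $E$. A point $z\in\Lambda$ has *scale* $k$ if $2^k\le|z|<2^{k+1}$. There are at most $c2^{nk}$ such points. At scale $k$ we use the window $W_k=\{(s,i):s<k^2\}$ and the tolerance $\tau=k^{2n+4}$.

Write $z=z_0+z_+$ with $z_0\in E_0$ and $z_+\in E_+$. Call $z$ *persistent* if $|z_0|>\tau^3$ and *transient* otherwise. The samples that see $z$ form the set

$$S(z)=\begin{cases}\{j\in W_k:|H_jz|>\tau^2\},& z\text{ persistent},\\ \{j\in W_k:|H_jz|>\tau^4\},& z\text{ transient}.\end{cases}$$

Two distinct candidates $x,x'\in\Lambda$ are compared at the scale of $x'-x$. An index $j\in S(x'-x)$ *votes* for $x$ if $|y_j-H_jx|\le\tau$, and similarly for $x'$. We say that $x$ *beats* $x'$ if it receives strictly more votes. No candidate beats itself. Let

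$$R(x)=\sup\{|x'-x|:\ x'\in\Lambda,\ x\text{ does not beat }x'\}.$$

The finite values of $R$ are norms of lattice points, so its minimum is attained. Define $e_T^*$ as the first minimizer in a fixed enumeration of $\Lambda$. Building an estimator from pairwise tests in this way is due to Le Cam and Birgé (see [4]), and counting consistent samples is the principle behind [8].

**Lemma 6.** *There is an $L$ such that the following hold for all large $k$ and all $z$ of scale $k$.*

1) *The set $S(z)$ is nonempty. If $z$ is persistent, then $|S(z)|\ge k^2/(2n)$.*

2) *If $z$ is transient, then $|H_jz_0|\le\tau^4/2$ for all $j\in W_k$, and every real index in $S(z)$ has age at most $Lk$.*

*Proof:* By detectability, $(F,C|_E)$ is observable. Hence every block of ages $s,\dots,s+n-1$ contains an index with $|H_jz|\ge|F^{s'}z|/c$. Here $s'=s$ if all the ages are real, and $s'=T$ otherwise.

For the first block, this lower bound is at least $2^k/c>\tau^4$. If $z$ is persistent, then by (4) it is at least $\tau^3/(ck^{2n})>\tau^2$ for every block in the window. This proves 1). Part 2) follows from $\|H_j\|\le ck^{2n}$ on $W_k$ and from $|H_jz_+|\le c2^{k-\lambda s}$ for real indices. ■

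### C. Votes for the true state

Let $h(z)$ be the number of clean indices in $S(z)$. Fix $p_2\in(p_1,1)$, taking $p_2<1/2$ if (B3) holds.

**Lemma 7.** *For every $0<r<\kappa$ there is a $\delta>0$ such that, with probability at least $1-c2^{-rk}$, every $z$ of scale $k$ has $h(z)>\delta k$, and every persistent $z$ of scale $k$ has $h(z)\ge(1-p_2)|S(z)|$.*

*Proof:* We may assume that $k$ is large. By (A2), the number of attacked indices in $S(z)$ is stochastically dominated by a binomial variable with parameters $|S(z)|$ and $p_1$. Hoeffding's inequality, Lemma 6, and a union bound give both claims for all persistent $z$, outside an event of probability $c2^{nk}\exp(-k^2/c)$.

Suppose that some transient $z$ has $h(z)\le\delta k$. Let $I$ be the set of clean real indices in $S(z)$, and let $b^I$ be the pattern obtained from $b$ by setting the entries in $I$ to 1. We claim that

$$\|P_T(b^I)\|\ge 4^k/(ck^2\tau^8).$$

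A real index that is clean for $b^I$ lies outside $S(z)$. If it belongs to $W_k$, then $|H_jz_+|\le2\tau^4$ by Lemma 6. By (4), the sum of $|H_jz_+|^2$ over real indices outside $W_k$ is at most 1.

We also have $|F^Tz_+|\le2\tau^4$. For $T\ge k^2/2$ this follows from (4). For $T<k^2/2$, the window contains more than $\delta k$ virtual indices. They are all clean and have the same $H_j$, so none of them belongs to $S(z)$, and the bound follows.

The error of the Kalman filter for the pattern $b^I$ is a linear function of $(x_0,w,v)$. Shift $x_0$ by $F^Tz_+$, and shift $v_j$ by $-H_jz_+$ at each real index that is clean for $b^I$. The samples used by the filter do not change, so its error moves by $z_+$. By (A1), a shift $\Delta$ moves the error by at most $c\|P_T(b^I)\|^{1/2}|\Delta|$. Here $|\Delta|^2\le ck^2\tau^8$ and $|z_+|\ge2^{k-1}$, which proves the claim.

For a fixed set $I$ and any set of patterns $G$, applying (A2) one entry at a time gives

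$$\mathbb P(b^I\in G)\le p_0^{-|I|}\,\mathbb P(b\in G).$$

Choose $r'\in(r,\kappa)$. By Lemma 6, $I$ consists of at most $\delta k$ indices of age at most $Lk$. For small enough $\delta$, the sum of $p_0^{-|I|}$ over all such sets is at most $2^{(r'-r)k/2}$. By Markov's inequality, the probability that such a $z$ exists is therefore at most

$$c\,2^{(r'-r)k/2}\,(k\tau^4)^{r'}2^{-r'k}\le c\,2^{-rk}.\qquad■$$

### D. Votes for a false state

For a Gaussian attack with jamming sequence $X$, let $f(z)$ be the number of real indices $j\in S(z)$ with $|X_j-H_jz|\le2\tau$.

**Lemma 8.** *Let $\delta,r>0$. With probability at least $1-c2^{-rk}$, every transient $z$ of scale $k$ has $f(z)\le\delta k$. If $X$ is white, the same holds for every $z$ of scale $k$.*

*Proof:* Let $k$ be large and $z$ transient. By Lemma 6, an index counted by $f(z)$ has age at most $Lk$ and satisfies

$$|X_j-H_jz_+|\le\tau^4,\qquad |H_jz_+|>\tau^4/2.$$

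In particular, some coordinate of $H_jz_+$ has modulus at least one. If $f(z)>\delta k$ and $C$ has $m'$ rows, a single row accounts for at least $\delta k/m'$ of these indices. The corresponding coordinate of $X$, read backward in time, is a scalar jamming sequence. Apply Theorem 3 to $F|_{E_+}$ with exponent $r+n$, and take a union bound over $z$.

Now let $X$ be white and let $z$ be any point of scale $k$. The density of a zero-mean scalar Gaussian at $u\ne0$ is at most $1/(4|u|)$, whatever its variance. Projecting onto the direction of $H_jz$, we find that a given $j\in S(z)$ is counted with probability at most $1/(\tau-2)$. For each sensor these events are independent. Hence

$$\mathbb P(f(z)>\delta k)\le m\big(k^2/(\tau-2)\big)^{\delta k/m}\le m\,k^{-\delta k/m},$$

and a union bound over $z$ completes the proof. ■

### E. Proof of Theorem 4

Let $\xi^*$ be a point of $\Lambda$ nearest to $\xi$. Two candidates cannot beat each other, so

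$$|e_T^*-\xi^*|\le\max\{R(e^*_T),R(\xi^*)\}=R(\xi^*).$$

Fix $0<r<\kappa$ and a large $k$. By (4) and (5), outside an event of probability $ck^2\exp(-k^4/c)$,

$$|y_j-H_j\xi^*-b_jN_j|\le\tau\qquad\text{for all }j\in W_k .$$

Assume this, together with the conclusions of Lemmas 7 and 8 for the same $\delta$. Compare $\xi^*$ with $\xi^*+z$, where $z$ has scale $k$.

An index in $S(z)$ with $b_jN_j=0$ votes for $\xi^*$ and not for its rival. Any other index votes for the rival only if it is counted by $f(z)$. Thus $\xi^*$ receives at least $h(z)$ votes, and the rival receives at most $\min\{f(z),|S(z)|-h(z)\}$.

If $z$ is transient or the attack is white, then $h(z)>\delta k\ge f(z)$. If $z$ is persistent and (B3) holds, then $h(z)>|S(z)|/2$. Under (B1), no $z$ is persistent. So for every $N\in\mathcal G$, the candidate $\xi^*$ beats all its rivals at scale $k$, except with probability $c2^{-rk}$. Summing over scales gives

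$$\mathbb P\big(R(\xi^*)\ge2^k\big)\le c\,2^{-rk}.$$

Since $r<\kappa$ was arbitrary and $x_T-\xi^*$ has bounded moments of all orders, part 1) follows.

For part 2), let the attack be i.i.d. $\mathcal N(0,\theta I)$. Given $b$ and the observations, $x_T$ is Gaussian, with a covariance that tends to $P_T(b)$ as $\theta\to\infty$. The $r$th absolute moment of a scalar Gaussian is smallest about its mean. Projecting onto a top eigenvector of the conditional covariance, we obtain for every estimator

$$\sup_{\theta>0}\mathbb E|x_T-e_T|^r\ \ge\ \mathbb E|\zeta|^r\cdot\mathbb E\|P_T(b)\|^{r/2},\qquad \zeta\sim\mathcal N(0,1). \tag{7}$$

For $r>\kappa$, the right side is unbounded in $T$. ■

We record one more consequence of this argument. When $N=0$, the bound on the noise alone makes every index in the nonempty set $S(z)$ vote for $\xi^*$ only. Hence, in normal operation, the error of $e^*$ has bounded moments of all orders.

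## IV. The optimal cost tradeoff

### A. Formulation and the optimal rule

Write $y=Y+a$, where $Y$ is the observation sequence in normal operation and $a_{t,i}=b_{t,i}N_{t,i}$. The Kalman filter for normal operation, applied to any sequence $y$, defines the linear maps

$$\nu_t(y)=\Sigma_t^{-1/2}\big(y_t-CA\hat x_{t-1}(y)\big),\qquad \hat x_t(y)=A\hat x_{t-1}(y)+G_t\nu_t(y),$$

with $\hat x_{-1}=0$. Here $\Sigma_t$ is the innovation covariance and $G_t$ is the gain.

We use the following standard facts [1]. The vectors $\nu_t(Y)$ are i.i.d. standard Gaussians, and $x_T-\hat x_T(Y)$ is independent of $Y_0,\dots,Y_T$. The matrices $G_t$ and $\Sigma_t^{\pm1}$ are bounded, the filter is uniformly exponentially stable, and its MSE converges to a limit $J_{\rm KF}$.

Let $\mathcal C\subset\mathcal G$ be a nonempty class of attacks that is closed under multiplication by positive constants and under setting an initial segment of the attack to zero. One example is $\mathcal G$ itself. Another is i.i.d. noise with unknown variance and unknown starting time. In analogy with [10], define

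$$J_o(e)=\limsup_T\mathbb E|x_T-e_T(Y)|^2,\qquad J_a(e)=\limsup_T\sup_{N\in\mathcal C}\mathbb E|x_T-e_T(Y+a)|^2,$$

and let $J(\varepsilon)=\inf\{J_a(e):J_o(e)\le J_{\rm KF}+\varepsilon\}$.

For a horizon $T$ and an integer $\ell\ge1$, put

$$|y|_*^2=\sum_{t=0}^T|\nu_t(y)|^2,\qquad |y|_\ell^2=\sum_{s=0}^T\omega_s|\nu_{T-s}(y)|^2,$$

where $\omega_s=1$ for $s<\ell$ and $\omega_s=(1+s)^{-2}$ for $s\ge\ell$. Define

$$\Gamma_T=\sup_{N\in\mathcal C}\mathbb E\big[|\hat x_T(a)|^2\,\mathbf 1\{|a|_*\le1\}\big],\qquad \Gamma=\limsup_T\Gamma_T .$$

Thus $\Gamma$ measures how far an attack can move the Kalman estimate using at most one unit of innovation energy. The *detect-and-estimate* rule with threshold $\beta$ is

$$e_T(y)=\begin{cases}\hat x_T(y),&|y|_\ell\le\beta,\\ e_T^*(y),&|y|_\ell>\beta.\end{cases} \tag{8}$$

**Theorem 9.** *Assume (A1)–(A3) and $\kappa>2$, and let $\mathcal C$ be as above. Then $\Gamma<\infty$ and*

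$$\lim_{\varepsilon\to0}\frac{J(\varepsilon)}{\log(1/\varepsilon)}=2\Gamma .$$

*The limit is attained by rules of the form (8), with $\ell$ and $\beta$ depending on $\varepsilon$.*

The logarithm has the same origin as in Bickel's problem of estimating a normal mean while doing well at a point [3]. The additional difficulty here is that an unstable plant can amplify an attack from the remote past. The next two lemmas control this effect.

### B. The effect of an attack on the Kalman filter

Let $q_t(a)^2=\sum_{s=0}^t(1+s)^{-3}|\nu_{t-s}(a)|^2$. Note that $q_T(a)\le|a|_\ell\le|a|_*$.

**Lemma 10.** *There are random variables $D_T=D_T(b)$, with $\sup_T\mathbb ED_T^r<\infty$ for all $0<r<\kappa$, such that every sequence $a$ that vanishes wherever $b$ does satisfies $|\hat x_T(a)|\le D_T\,q_T(a)$.*

*Proof:* By homogeneity, assume $q_T(a)=1$, so that $|\nu_{T-s}(a)|\le(1+s)^{3/2}$. The sequence $\Delta_t=\hat x_t(a)$ satisfies

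$$\Delta_t=A\Delta_{t-1}+G_t\nu_t(a),\qquad a_t=C\Delta_t+(\Sigma_t^{1/2}-CG_t)\nu_t(a).$$

These are the plant equations with noises of size at most $c(1+s)^{3/2}$ at age $s$. The $E_-$ component of $\Delta_{T-s}$ is therefore at most $c(1+s)^{3/2}$. Since $a_j=0$ at clean real indices, (4) and (6) give

$$|H_j\Pi\Delta_T|\le c(1+s)^{n+5/2}$$

at every clean index, real or virtual.

Let $z\in\Lambda$ be nearest to $\Pi\Delta_T$. If its scale $k$ is large, then $|H_jz|\le ck^{2n+5}\le\tau^2$ for all clean $j\in W_k$, so $h(z)=0$. We may thus take

$$D_T=c\big(1+\sup\{|z|:z\in\Lambda\setminus\{0\},\ h(z)=0\}\big),$$

with $\sup\emptyset=0$. Its moments are bounded by Lemma 7. ■

In particular, $\Gamma_T\le\mathbb ED_T^2\le c$ when $\kappa>2$. Define $\Gamma_{T,\ell}$ as $\Gamma_T$, with $|a|_\ell$ in place of $|a|_*$.

**Lemma 11.** *If $\kappa>2$, then $\sup_{T\ge\ell}(\Gamma_{T,\ell}-\Gamma_T)\to0$ as $\ell\to\infty$ through even integers.*

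*Proof:* Fix $N\in\mathcal C$ and let $\mathcal A=\{|a|_\ell\le1\}$. Comparing the coefficients of each $|\nu_{T-s}(a)|^2$ shows that the average of $q_t(a)^2$ over $T-\ell/2<t\le T$ is at most $(8/\ell)|a|_\ell^2$. Hence some deterministic $t$ in this range has $\mathbb E[q_t(a)^2\mathbf 1_{\mathcal A}]\le8/\ell$. By Lemma 10 and the Cauchy–Schwarz and Markov inequalities, the event

$$\mathcal B=\mathcal A\cap\{|\hat x_t(a)|>\ell^{-1/4}\}$$

has probability at most $c\ell^{-1/4}$.

Let $a'$ be $a$ with all entries up to time $t$ set to zero. It also comes from an attack in $\mathcal C$. After time $t$, the filter applied to $a-a'$ runs with zero input from the state $\hat x_t(a)$. By exponential stability, on $\mathcal A\setminus\mathcal B$,

$$|a'|_*\le1+c\ell^{-1/4},\qquad |\hat x_T(a)|\le|\hat x_T(a')|+c\ell^{-1/4}.$$

On $\mathcal B$ we have $|\hat x_T(a)|\le D_T$. Rescaling $a'$ and using Minkowski's inequality, we get

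$$\mathbb E\big[|\hat x_T(a)|^2\mathbf 1_{\mathcal A}\big]\le\Big((1+c\ell^{-1/4})\sqrt{\Gamma_T}+c\ell^{-1/4}\Big)^2+\mathbb E[D_T^2\mathbf 1_{\mathcal B}].$$

The last term tends to zero uniformly, since the $D_T$ have bounded moments of some order above two. Finally, $\Gamma_{T,\ell}\ge\Gamma_T$. ■

### C. Proof of Theorem 9

Fix $\delta\in(0,1)$. In this proof, $c$ may depend on $\delta$ and $\ell$ but not on $\varepsilon$.

*Lower bound.* Let $J_o(e)\le J_{\rm KF}+\varepsilon$. By orthogonality, $\mathbb E|e_T(Y)-\hat x_T(Y)|^2\le2\varepsilon$ for all large $T$. So the set $\mathcal D=\{y:|e_T(y)-\hat x_T(y)|>1\}$ satisfies $\mathbb P(Y\in\mathcal D)\le2\varepsilon$.

Put $\beta^2=2(1-\delta)\log(1/\varepsilon)$. For a deterministic $a$ with $|a|_*\le\beta$, the Neyman–Pearson lemma gives

$$\mathbb P(Y+a\in\mathcal D)\le\Phi\big(\Phi^{-1}(2\varepsilon)+\beta\big)\le\delta$$

once $\varepsilon$ is small. When $Y+a\notin\mathcal D$, we have $|e_T(Y+a)-\hat x_T(Y)|\ge|\hat x_T(a)|-1$. By (A3) and orthogonality,

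$$\mathbb E|x_T-e_T(Y+a)|^2\ge(1-\delta)\,\mathbb E\big[(|\hat x_T(a)|-1)_+^2\,\mathbf 1\{|a|_*\le\beta\}\big].$$

Take the supremum over $\mathcal C$, rescale, and let $T\to\infty$. Minkowski's inequality then gives

$$J(\varepsilon)\ge(1-\delta)\big(\beta\sqrt\Gamma-1\big)_+^2 .$$

*Upper bound.* Use (8) with $\beta^2=2(1+\delta)\log(1/\varepsilon)$. The weights $\omega_s$ are summable and at most one, so $\sup_T\mathbb E\exp(\alpha|Y|_\ell^2)<\infty$ for every $\alpha<1/2$. Hence $\mathbb P(|Y|_\ell>\beta)\le c\varepsilon^{1+\delta/2}$.

The difference $e_T^*(Y)-\hat x_T(Y)$ has bounded moments of all orders. By Hölder's inequality, the excess MSE in normal operation is

$$\mathbb E\big[|e^*_T(Y)-\hat x_T(Y)|^2\,\mathbf 1\{|Y|_\ell>\beta\}\big]\le c\,\varepsilon^{1+\delta/4},$$

which is at most $\varepsilon$ for small $\varepsilon$.

Under attack, the event $|y|_\ell>\beta$ contributes at most $c$ to the MSE, by Theorem 4. By orthogonality, the event $|y|_\ell\le\beta$ contributes at most

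$$c+\mathbb E\big[|\hat x_T(a)|^2\,\mathbf 1\{|a|_\ell\le\beta+|Y|_\ell\}\big].$$

If $|Y|_\ell\le\delta\beta$, the indicator forces $|a|_\ell\le(1+\delta)\beta$. This part of the expectation is at most $(1+\delta)^2\beta^2\Gamma_{T,\ell}$. Otherwise it forces $|a|_\ell\le(1+1/\delta)|Y|_\ell$, and by Lemma 10 and (A3) that part is at most $c\,\mathbb ED_T^2\,\mathbb E|Y|_\ell^2\le c$. Therefore

$$J(\varepsilon)\le2(1+\delta)^3\log(1/\varepsilon)\,\limsup_T\Gamma_{T,\ell}+c .$$

Divide both bounds by $\log(1/\varepsilon)$. Let $\varepsilon\to0$, then $\ell\to\infty$ using Lemma 11, and finally $\delta\to0$. ■

## V. Examples

In this section the plant is scalar, there is one sensor with $C=1$, the variances in (A1) equal one, and the attack times are i.i.d. Bernoulli($p$). The variables $\zeta,\zeta_1,\zeta_2$ are independent standard Gaussians.

### A. A memoryless plant

Let $A=0$ and let $\mathcal C$ be the class of white attacks. Then $\hat x_T(a)=a_T/2$ and $\nu_t(a)=a_t/\sqrt2$. In the definition of $\Gamma_T$ it is best to attack only at time $T$, so

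$$\Gamma=\frac p2\,\max_{u>0}\frac{\mathbb E[\zeta^2\mathbf 1\{|\zeta|\le u\}]}{u^2}\approx0.107\,p .$$

### B. Attacks that are worse than packet loss

**Lemma 12.** *Let $p=1/2$, and let $N$ be any noise that satisfies (A3) and has the same law as $-N$. Put $Q(N)=N_0^2+\sum_{t<T}(N_{t+1}-AN_t)^2$. Then every estimator satisfies*

$$\mathbb E|x_T-e_T|^2\ge\tfrac12\,\mathbb E\Big[N_T^2\,\Phi\big(-\tfrac12\sqrt{Q(N)}\big)\Big].$$

*Proof:* Fix the values of $N$, and let $\pi$ be the density of the path $x=(x_0,\dots,x_T)$. The triples $(x,b,N)$ and $(x+N,1-b,-N)$ produce the same observations, and $b$ and $1-b$ have the same law. The risks under $N$ and $-N$ therefore sum to at least

$$\tfrac12N_T^2\int\min\{\pi(x),\pi(x+N)\}\,dx=N_T^2\,\Phi\big(-\tfrac12\sqrt{Q(N)}\big).$$

Averaging over $N$ gives the claim. ■

First, Theorem 4 does not extend to all Gaussian processes. Let $1<A<\sqrt2$, so that $p=1/2<p_c$. The correlated, nonstationary noise $N_t=\zeta A^t$ has $Q(N)=\zeta^2$. By Lemma 12, it forces an MSE of at least $A^{2T}/c$.

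Second, the conditions (B1)–(B3) cannot all be dropped. Let $A=1$ and $p=1/2$. Then $P_T(b)$ is at most one plus the length of the current run of attacks, so $\kappa=\infty$. Consider the stationary Gaussian attack

$$N_t=\sqrt T\Big(\zeta_1\cos\frac{\pi t}{2T}+\zeta_2\sin\frac{\pi t}{2T}\Big).$$

With probability at least $1/(c\sqrt T)$, we have $|\zeta_1|\le T^{-1/2}$ and $1\le|\zeta_2|\le2$. On this event, $Q(N)\le c$ and $N_T^2\ge T$. By Lemma 12, the worst-case MSE of every estimator at time $T$ is at least $\sqrt T/c$. In particular, the strict inequality in (B3) cannot be relaxed.
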